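# Hard and Soft Operating Envelopes for Energy Communities: Sharp Welfare Bounds under Linearized Voltage Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much welfare an energy community can lose to operating envelopes (OEs), and give a mechanism whose guarantees do not depend on the network. The setting is linearized single-phase power flow with voltage limits, net energy metering, and price-taking members with concave values. For hard OEs issued before the values are known, we compute the worst-case loss factor exactly on every network with one member per bus. On a radial feeder of depth $D$ the best factor is $2D-1$, even if every group of members has its own OE.

We then let members exceed their OEs on terms set by their own voltage. If the OEs leave a fraction $\delta>0$ of the voltage band unused, every equilibrium is safe and individually rational, and has at least the welfare attainable within the OEs. A cutoff rule keeps a uniform price and curtails the least possible energy within the band it enforces. A surcharge rule comes within a factor $\alpha/\delta$ of every safe one-way schedule, and within $1+2\alpha/\delta$ of every safe two-way curtailment, once $\eta$ per kWh is deducted from the comparison schedule. Here $\alpha=\frac12+\frac14\ln(M/\eta-1)\ge1$, and $M$ bounds marginal surpluses. Among surcharges ordered by local voltage stress, even those designed with full information, the first factor is optimal. For $\delta=1$, so is the leading term of the second.

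## I. Introduction

Energy communities let neighbors net their generation against their load behind one revenue meter. The shared energy still crosses a distribution network whose voltages must stay within limits. A distribution system operator (DSO) can protect the network by giving each customer an *operating envelope* (OE), an interval of permitted net consumption. Alahmed, Cavraro, Bernstein and Tong [1] showed that under net energy metering (NEM) a single uniform price, called OEs-aware Dynamic NEM (D-NEM), maximizes welfare within given OEs and satisfies five cost-causation axioms. They asked how much flexibility the OEs themselves remove, and how member-level OEs compare with an OE at the point of common coupling (PCC).

In this work, we quantify this loss in the worst case, for voltage limits under linearized power flow. Wherever hard OEs are placed, the loss grows with the depth of the feeder. We then show how each member's own voltage reading yields guarantees that are independent of the network.

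Later work treats an OE at the PCC [2], and attains the network-constrained optimum with nodal prices computed from a network model and members' bids [3]. Case studies show that coordination enlarges OEs [4]. Local voltage has been used to set OEs [5] and as a stress signal for pricing [6]. For local inverter control, there are equilibrium analyses [7], impossibility results [8] and simulated comparisons with coordinated control [9]. To our knowledge, this literature contains neither an exact worst-case cost of OEs nor sharp welfare bounds for voltage-dependent OEs.

Our contributions are:

- An exact formula for the worst-case loss of hard OEs on any family of groups that includes the individual members (Theorem 1).
- *Soft* OEs, which are safe and leave every member and coalition at least as well off as it would be on its own, provided the OEs leave a voltage margin (Lemma 1 and Theorem 2).
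- A cutoff rule that satisfies the cost-causation axioms and maximizes imports and exports simultaneously among curtailments within its voltage band (Theorem 3).
- A closed-form surcharge with network-independent guarantees against one-way schedules and two-way curtailments, up to a per-kWh deduction, and lower bounds for all surcharges ordered by voltage stress (Theorems 4 and 5).

Several tools are borrowed. Exponential congestion prices come from online routing [10], and splitting welfare into surplus and revenue is standard for posted prices [11]. The cutoff rule is a rationing equilibrium in the spirit of Drèze [12], and its analysis is that of a discrete obstacle problem [13]. Lemma 3 is the classical Picone inequality behind Hardy inequalities on graphs [14]. The hop length of an electrical flow appears in electric routing [15].

Section II gives the model and the cost of hard OEs. Section III presents the mechanism, and Section IV its optimality properties. Section V evaluates the bounds, and Section VI concludes.

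## II. Community Model and Benchmarks

We write $[x]^+=\max\{x,0\}$ and $[x]^-=\max\{-x,0\}$.

### A. Community Network

The members $\mathcal N=\{1,\dots,N\}$ are attached to a connected network, which may be radial or meshed. Bus $0$ is the PCC. It has fixed voltage and hosts no member. Line $e$ has resistance $r_e>0$. Member $i$ has net consumption $z_i$, and $z(S):=\sum_{i\in S}z_i$.

A *profile* is a real function on the buses that vanishes at bus $0$. For a profile $\psi$, we write $\psi_i$ for its value at the bus of member $i$. Define

$$\langle\psi,\chi\rangle:=\sum_{e=\{j,k\}}\frac{(\psi_j-\psi_k)(\chi_j-\chi_k)}{r_e}.$$

The *voltage sag* $v[z]$ is the unique profile with

$$\langle v[z],\psi\rangle=\sum_{i}z_i\psi_i\qquad\text{for all profiles }\psi. \tag{1}$$

On a radial feeder, (1) is the LinDistFlow model [16] at unity power factor: the sag grows along each line by resistance times flow. We take the voltage band to be symmetric and normalize it, so that $z$ is *safe* if $|v[z]|\le1$ at every bus. Thermal limits of lines and transformers are not modeled.

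### B. Member Values, Payments, and Welfare

Member $i$ can realize any net consumption in a compact interval $\mathcal Z_i\ni0$. Thus load can be shed and generation curtailed. A *schedule* is a point of $\prod_i\mathcal Z_i$. The member's *value* $V_i(x)$ is the best utility its devices provide at net consumption $x$. It is continuous and concave, and is normalized by $V_i(0)=0$.

The community pays the NEM bill $P(x)=\max\{\pi^+x,\pi^-x\}$, with $\pi^+\ge\pi^->0$. Its welfare is

$$W(z):=\sum_iV_i(z_i)-P(z(\mathcal N)).$$

We assume that all slopes of the $V_i$ lie in $[\pi^+-M,\ \pi^-+M]$ for a known $M>0$. At a community price $\Gamma\in[\pi^-,\pi^+]$, the surplus $u_i(x):=V_i(x)-\Gamma x$ is then $M$-Lipschitz. Since $P(x)\ge\Gamma x$, every schedule $y$ and coalition $C$ satisfy

$$\sum_{i\in C}V_i(y_i)-P(y(C))\le\sum_{i\in C}u_i(y_i). \tag{2}$$

### C. Benchmarks and Cost-Causation

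Member $i$ holds an OE $[\underline z_i,\overline z_i]\ni0$. A *standalone* member or coalition maximizes its total value minus its own NEM bill within its OEs. For the coalition $\mathcal N$, this maximum $W^{\rm OE}$ is the welfare that OEs-aware D-NEM attains [1]. The maximum of $W$ over all safe schedules is the *network optimum* $W^*$.

Given $\Gamma$, let $d_i$ be the maximizer of $u_i$ closest to $0$. A schedule $y$ is a *curtailment* if each $y_i$ lies between $0$ and $d_i$. Curtailments are what a fully informed DSO could obtain by holding members back at that price. A schedule is *one-way* if $y\ge0$ or $y\le0$.

The *cost-causation principle* of [1], adapted there from [17], has five axioms:

1. No member is worse off than standalone.
2. Payments sum to the NEM bill.
3. Equal net consumptions pay equally.
4. Among net consumptions of the same sign, the size of the payment is monotone in the size of the net consumption.
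5. Net consumers pay and net producers are paid.

### D. The Cost of Hard Envelopes

In this subsection every bus other than the PCC hosts exactly one member. Let $\mathcal G$ be a family of groups of members that contains all singletons. A *hard system* on $\mathcal G$ imposes $z(S)\in I_S$ for each $S\in\mathcal G$, where $I_S\ni0$ is a closed interval. An OE at the PCC corresponds to $S=\mathcal N$. An OE on a radial line corresponds to the group downstream of that line.

The system is *safe* if every $z\in\mathbb R^N$ obeying it is safe. Its *loss factor* is the least $\lambda$ such that, for all tariffs and values as above, some schedule obeying it has welfare at least $W^*/\lambda$.

Put $c_e=1/r_e$ for lines meeting the PCC and $c_e=2/r_e$ for the others. Let $c(S)$ be the sum of $c_e$ over lines with exactly one end in $S$. Let $D$ be the largest sum of absolute line flows caused by a unit load at a single bus. On a radial feeder, $D$ is the depth.

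**Theorem 1 (Exact cost of hard OEs).** *Suppose each bus other than the PCC hosts one member.*

*(a) The least loss factor of a safe hard system on $\mathcal G$ is*

$$\rho(\mathcal G):=\max\big\{\|v[z]\|_\infty:\ |z(S)|\le c(S)\ \text{ for all }S\in\mathcal G\big\}.$$

*(b) We have $\rho(\mathcal G)\ge2D-1$. Equality holds if $\mathcal G$ contains all groups, or if the feeder is radial and every line has an OE.*

*(c) On a chain of $D\ge2$ equal lines starting at the PCC, $\rho=2D^2-1$ for member OEs alone, and $\rho=D^2-D+1$ when an OE at the PCC is added.*

*(d) On that chain there is a community for which every safe system of member and line OEs, even one chosen for that community, loses a factor of at least $D-\frac34$.*

*Proof:* Appendix B. ∎

On a long chain, an OE at the PCC therefore recovers only a factor of about two. Part (d) shows that perfect forecasts do not remove the dependence on depth for member and line OEs.

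## III. Soft-Envelope Dynamic NEM

### A. The Mechanism

Along with each OE, the DSO publishes the member's two *reference sags*, taken from the profiles $\overline v:=v[\overline z]\ge0$ and $\underline v:=v[\underline z]\le0$. We assume that the OEs have *margin* $\delta\in(0,1]$:

$$\overline v\le1-\delta,\qquad\underline v\ge-(1-\delta).$$

Any safe OEs have margin $\delta$ after scaling by $1-\delta$. The case $\delta=1$ is that of zero OEs. At sag $v=v[z]$, the *import and export stresses* are

$$\xi^+:=\frac{v-\overline v}{\delta},\qquad\xi^-:=\frac{\underline v-v}{\delta},\qquad\text{so that }\ \xi^++\xi^-\le0. \tag{3}$$

Choose a resolution $0<\eta\le M/(1+e^2)$, and define

$$\alpha:=\frac12+\frac14\ln\Big(\frac M\eta-1\Big)\ge1,\qquad
\varphi(\xi):=\begin{cases}0,&\xi\le0,\\ 4\alpha\eta\,\xi,&0\le\xi\le\frac1{2\alpha},\\ \eta\,(1+e^{4\alpha\xi-2}),&\xi\ge\frac1{2\alpha}.\end{cases} \tag{4}$$

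Note that $\varphi(1)=M$.

**Soft-envelope D-NEM.** *All net consumption is settled at one price $\Gamma$. Imports and exports beyond the OE face rates $p_i^+$ and $p_i^-$, set by one of two rules.*

- ***Surcharge rule.*** *The rates are $p_i^\pm=\varphi(\xi_i^\pm)$. They are billed, and the proceeds are rebated in equal shares.*
- ***Cutoff rule.*** *The rates lie in $[0,2M]$. They equal $0$ if $\xi_i^\pm<1$ and $2M$ if $\xi_i^\pm>1$. They are never billed. They are the shadow prices of a limiter that holds the member back, never below its OE, once its stress reaches $1$.*

### B. Properties and Structure

1. *Firm OEs.* Inside its OE, a member is never limited or surcharged.
2. *Local information.* A member's rates depend only on its own voltage and published constants. For $\delta=1$, no network model is used at all.
3. *Common terms.* The cutoff rule has a uniform price. The surcharge rule has a uniform formula, but its rates differ across buses, so it need not satisfy axioms 3–5.
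4. *Threshold structure.* Under the surcharge rule with strictly concave values, Lemma 1(c) lets the operator find $\Gamma$ from the PCC meter alone. It uses $\pi^+$ if the community imports at $\pi^+$, and $\pi^-$ if it exports at $\pi^-$. Otherwise it uses a balancing price.

### C. Member Problem and Equilibrium

Members take the price, their rates and the rebate as given.

**Definition 1 (Equilibrium).** A schedule $z$, a price $\Gamma\in[\pi^-,\pi^+]$ and rates obeying the chosen rule form an equilibrium if $\Gamma z(\mathcal N)=P(z(\mathcal N))$ and each $z_i$ attains

$$S_i:=\max_{x\in\mathcal Z_i}\Big\{u_i(x)-p_i^+[x-\overline z_i]^+-p_i^-[\underline z_i-x]^+\Big\}. \tag{5}$$

**Lemma 1 (Equilibrium and safety).** *Let the OEs have margin $\delta>0$.*

*(a) Under either rule an equilibrium exists. Every equilibrium has $\xi^\pm\le1$ at all buses, and is therefore safe.*

*(b) If $p_i^+=0$, then $[z_i]^+\ge[d_i]^+$. If $p_i^-=0$, then $[z_i]^-\ge[d_i]^-$.*

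*(c) Under the surcharge rule with strictly concave values, each fixed $\Gamma$ determines a unique schedule of member responses. Its total $z(\mathcal N)$ is continuous and nonincreasing in $\Gamma$.*

*Proof:* Appendix C. ∎

**Theorem 2 (Rationality and dominance).** *Let the OEs have margin $\delta>0$. At every equilibrium of either rule, the operator is profit-neutral, and every member and coalition receives at least its standalone surplus under those OEs. In particular, $W(z)\ge W^{\rm OE}$.*

*Proof:* Appendix D. ∎

## IV. Cost-Causation and Welfare Guarantees

The first result measures flexibility in energy.

**Theorem 3 (Least curtailment at a uniform price).** *Let the OEs have margin $\delta>0$. Every equilibrium $z$ of the cutoff rule satisfies all five cost-causation axioms. Moreover, every curtailment $y$ with $\underline v-\delta\le v[y]\le\overline v+\delta$ satisfies*

$$\sum_i[y_i]^+\le\sum_i[z_i]^+\qquad\text{and}\qquad\sum_i[y_i]^-\le\sum_i[z_i]^-.$$

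*Proof:* Appendix E. ∎

For $\delta=1$, the comparison covers all safe curtailments, so a fully informed DSO could not deliver more energy in either direction by curtailing differently. For smaller $\delta$, scaling $y$ by $\delta$ shows that the rule delivers at least the fraction $\delta$ of each maximum.

The cutoff rule ignores how much each kWh is worth. The surcharge rule takes this into account.

**Theorem 4 (Network-independent welfare guarantee).** *Let the OEs have margin $\delta>0$, let $z$ be an equilibrium of the surcharge rule, and let $y$ be a safe schedule. Then*

$$W(y)-\eta\|y\|_1\ \le\ \sum_i\big[u_i(y_i)-\eta|y_i|\big]^+\ \le\ \beta\,W(z) \tag{6}$$

*holds with*

*(a) $\beta=\alpha/\delta$ if $y$ is one-way;*

*(b) $\beta=1+2\alpha/\delta$ if $y$ is a curtailment at the equilibrium price.*

*Proof:* Appendix F. ∎

In two cases $y$ can be the network optimum itself. The first is a community in which all members only import, or all only export. The second is a two-way community in which each member either only imports, at marginal values above $\pi^+$, or only exports, at marginal costs below $\pi^-$. There every schedule is a curtailment.

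The communities used in the lower bounds of Theorem 1 are of the second kind, and all but a vanishing part of their welfare comes from energy with surplus $M$ per kWh. By (6), soft OEs retain essentially the fraction $(1-\eta/M)/(1+2\alpha/\delta)$ of the optimum in those same communities, whatever the depth.

Some restriction on $y$ is necessary. Let $\pi^+=\pi^-=\pi$, and place a producer with marginal cost $\pi+\eta$ and a consumer with marginal value $\pi+M$ together at the end of a very weak line. They could trade profitably, but no surcharge induces the producer to run.

We now compare (4) with all surcharges that respect voltage stress.

**Definition 2 (Ordered schedule).** A safe schedule is *ordered* if it meets the conditions of Definition 1 for some rates $p_i^\pm\ge0$ such that, for each sign,

$$\xi_i^\pm\le0\ \Rightarrow\ p_i^\pm=0,\qquad\qquad\xi_i^\pm<\xi_j^\pm\ \Rightarrow\ p_i^\pm\le p_j^\pm.$$

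The rates may otherwise depend arbitrarily on the network and on all members' values. The equilibria of both rules are ordered.

**Theorem 5 (Sharpness).** *Fix $M$ and $\eta$ as in Section III.*

*(a) For every $\delta\in(0,1]$ and $\beta<\alpha/\delta$, there are a radial feeder, an import-only community, OEs with margin $\delta$ and a safe curtailment $y$ such that*

$$W(y)-\eta\|y\|_1>\beta\,W(z)\qquad\text{for every ordered }z.$$

*(b) For $\delta=1$, the same conclusion holds for a two-way community with $\beta=2\alpha-1-\frac12\ln(6\alpha)$.*

*Proof:* Appendix G. ∎

The one-way factor is thus exactly $\alpha/\delta$, and tailoring an ordered surcharge to the instance cannot improve it. For $\delta=1$, the best two-way factor is $(\frac12+o(1))\ln(M/\eta)$ as $M/\eta\to\infty$. For every $\delta$, part (a) shows that Theorem 4(b) is within a factor of three of the best ordered guarantee.

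## V. Numerical Illustration

The table evaluates the bounds on a chain of $D$ equal lines, with $M=100$ and $\eta=1$ cents per kWh, so that $\alpha\approx1.65$. The entries are worst-case factors computed from the theorems. They are not estimates of typical losses.

| Scheme | $D=5$ | $D=20$ | $D=50$ |
|---|---|---|---|
| Member OEs (exact) | 49 | 799 | 4999 |
| Member and PCC OEs (exact) | 21 | 381 | 2451 |
| OEs on all groups (exact) | 9 | 39 | 99 |
| Member and line OEs, values known (lower bound) | 4.25 | 19.25 | 49.25 |
| Soft OEs, $\delta=1/2$ (Theorem 4(b)) | 7.60 | 7.60 | 7.60 |
| Soft OEs, $\delta=1$ (Theorem 4(b)) | 4.30 | 4.30 | 4.30 |

The last two rows compare against curtailments after the deduction $\eta$. Against one-way schedules they fall to $3.30$ and $1.65$. The surcharge is about $1.6$, $4.7$, $20$ and $100$ cents per kWh at stresses $0.25$, $0.5$, $0.75$ and $1$. Multiplying $M$ by ten raises $\alpha$ only to $2.23$.

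## VI. Conclusion

Under linearized voltage limits, hard OEs lose a worst-case factor that grows with feeder depth, however they are grouped. When OEs leave a voltage margin, making them conditional on local voltage preserves members' standalone guarantees and gives bounds that are independent of the network.

The analysis concerns static, price-taking equilibria. It does not cover nonlinear or unbalanced power flow, thermal limits, or transients. The exact two-way constant remains open.

## Appendix: Proofs and Auxiliary Results

### A. Two Network Lemmas

**Lemma 2 (Maximum principle).** *Let $t\ge0$. If $x_i\le0$ for every member with $v_i[x]>t$, then $v[x]\le t$ at all buses.*

*Proof.* The function $\psi=[v[x]-t]^+$ is a profile. Comparing line by line and using (1),

$$\langle\psi,\psi\rangle\le\langle v[x],\psi\rangle=\sum_ix_i\psi_i\le0.$$

The network is connected, so $\psi=0$. ∎

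In particular, $x\le0$ implies $v[x]\le0$, and $x\ge0$ implies $v[x]\ge0$.

**Lemma 3 (Picone inequality).** *Let $w=v[y]$, and suppose $\kappa+w>0$ at all buses. Then every profile $G$ satisfies*

$$\sum_i\frac{y_iG_i^2}{\kappa+w_i}\le\langle G,G\rangle.$$

*Proof.* Put $\sigma=\kappa+w$. By (1), the left side equals $\langle w,G^2/\sigma\rangle$. On each line $\{j,k\}$,

$$(\sigma_j-\sigma_k)\Big(\frac{G_j^2}{\sigma_j}-\frac{G_k^2}{\sigma_k}\Big)=G_j^2+G_k^2-\frac{\sigma_k}{\sigma_j}G_j^2-\frac{\sigma_j}{\sigma_k}G_k^2\le(G_j-G_k)^2$$

by the arithmetic–geometric mean inequality. ∎

All examples below use $\pi^+=\pi^-=\pi>M$, so that $\Gamma=\pi$ and $W=\sum_iu_i$.

### B. Proof of Theorem 1

*(a)* Every safe $y$ has $|y(S)|=|\langle v[y],\mathbf 1_S\rangle|\le c(S)$. In particular $\rho:=\rho(\mathcal G)\ge1$. The intervals $I_S=[-c(S)/\rho,\ c(S)/\rho]$ form a safe system, which admits $y/\rho$ for every safe $y$. Since $W$ is concave and $W(0)=0$, we have $W(y/\rho)\ge W(y)/\rho$. The loss factor of this system is therefore at most $\rho$.

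Conversely, take a safe system with loss factor $\lambda<\infty$, and fix $S\in\mathcal G$. Let $y$ have sag $1$ on $S$ and $-1$ at the other members. Then $y_i\ge0$ on $S$, $y_i\le0$ off $S$, and $y(S)=c(S)$. Let $\mathcal Z_i$ be the segment between $0$ and $y_i$. Let $u_i(x)=M|x|$ on $S$ and $u_i(x)=\varepsilon|x|$ off $S$; these are linear on $\mathcal Z_i$.

Here $W^*\ge Mc(S)$, while the system allows welfare at most $M\sup I_S+\varepsilon\|y\|_1$. Letting $\varepsilon\to0$ gives $\sup I_S\ge c(S)/\lambda$. Reversing signs gives $\inf I_S\le-c(S)/\lambda$. The system therefore admits $z/\lambda$ for every $z$ in the definition of $\rho$, and safety forces $\rho\le\lambda$.

*(b)* Let $\psi\ge0$ be the sag of a unit load at bus $b$. Let $\Delta_e$ be the absolute difference of $\psi$ across line $e$, and put $D_b=\sum_e\Delta_e/r_e$. Applying (1) twice gives $v_b[z]=\sum_iz_i\psi_i$. The lines at the PCC carry a total flow of one, all of it outward. Hence $\sum_ec_e\Delta_e=2D_b-1$.

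Send a flow $c_e$ along each line with $\Delta_e>0$, in the direction of increasing $\psi$, and let $z_i$ be the net inflow at bus $i$. Then $|z(S)|\le c(S)$ for every $S$, and $\sum_iz_i\psi_i=\sum_ec_e\Delta_e$. Thus $\rho(\mathcal G)\ge2D-1$.

If $\mathcal G$ contains the nonempty level sets $\{\psi>t\}$, $t\ge0$, then every $z$ in the definition of $\rho$ has

$$|v_b[z]|=\Big|\int_0^\infty z(\{\psi>t\})\,dt\Big|\le\int_0^\infty c(\{\psi>t\})\,dt=\sum_ec_e\Delta_e\le2D-1.$$

On a radial feeder, each such level set is the group downstream of a line. This proves both equality cases.

*(c)* Scale so that $r_e=1$. The singleton bounds are $3,4,\dots,4,2$. With these alone, the largest sag is

$$3+4\sum_{j=2}^{D-1}j+2D=2D^2-1.$$

Let $f_j=\sum_{l\ge j}z_l$ be the line flows. Adding the PCC bound $|f_1|\le1$ gives

$$|f_j|\le\min\{4(j-1),\ 4(D-j)+2\}\qquad(j\ge2).$$

Setting every flow to its upper bound respects all constraints. The bounds for $j\ge2$ are $2,4,\dots,2(D-1)$ in some order, so the largest sag is $1+D(D-1)$.

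*(d)* Let $y$ have sags $1,-1,1,\dots$ along the chain, so that $\|y\|_1=4D-3$. Let $\mathcal Z_i$ be the segment between $0$ and $y_i$, and let $u_i(x)=M|x|$. Then $W^*=M(4D-3)$.

Suppose $z$, with flows $f_j$, obeys a safe system of member and line OEs. Put $f_{D+1}=0$. The vector $z'$ with flows $[f_j]^+$ also obeys the system, because $[f_j]^+$ lies between $0$ and $f_j$, and $z_j'=[f_j]^+-[f_{j+1}]^+$ lies between $0$ and $z_j$. Safety of $z'$ gives $\sum_j[f_j]^+\le1$. Likewise $\sum_j[f_j]^-\le1$. Hence $\|z\|_1\le2\sum_j|f_j|\le4$, and $W(z)\le4M$. ∎

### C. Proof of Lemma 1

*(a)* Map $(z,\Gamma,p)$ to the product of three sets: the maximizers in (5), the maximizers of $\Gamma'z(\mathcal N)$ over $\Gamma'\in[\pi^-,\pi^+]$, and the rates that the rule allows at $z$. Schedules form a compact set, so the rates can be confined to a compact box. The correspondence has a closed graph and nonempty convex values. Kakutani's theorem gives a fixed point, which is an equilibrium.

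If $\xi_i^+>1$, then $p_i^+>M$. Since $u_i$ is $M$-Lipschitz, (5) gives $z_i\le\overline z_i$. Lemma 2 with $x=z-\overline z$ and $t=\delta$ yields $\xi^+\le1$ everywhere. Hence $v\le\overline v+\delta\le1$. The export side is symmetric.

*(b)* Suppose $p_i^+=0$ and $d_i>0$. The objective in (5) is at most $u_i$ everywhere and equals $u_i$ at $d_i$. So $z_i$ maximizes $u_i$, and $z_i\ge d_i$ by the definition of $d_i$. The case $d_i\le0$ is trivial, and the other claim is symmetric.

*(c)* For fixed $\Gamma$, existence follows as in (a). The slope of the objective in (5) is nonincreasing in $\Gamma$ and in the member's own sag, so its unique maximizer is too.

Let $z,z'$ correspond to $\Gamma\le\Gamma'$. Wherever $v_i[z']>v_i[z]$, we have $z_i'\le z_i$. Lemma 2 gives $v[z']\le v[z]$. Taking $\Gamma=\Gamma'$ proves uniqueness. Uniqueness and the closed graph give continuity. Monotonicity follows from $z(\mathcal N)=\sum_{e=\{0,k\}}v_k[z]/r_e$. ∎

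### D. Proof of Theorem 2

Billed surcharges are fully rebated, so payments sum to $\Gamma z(\mathcal N)=P(z(\mathcal N))$. The members' surpluses therefore sum to $W(z)$.

Under either rule, member $i$ receives at least $S_i$. If $y_i$ lies within its OE, then $S_i\ge u_i(y_i)$ by (5). Summing over a coalition and applying (2) proves the coalition claim. The coalition $\mathcal N$ gives $W(z)\ge W^{\rm OE}$. ∎

### E. Proof of Theorem 3

Axioms 1 and 2 follow from Theorem 2. Axioms 3–5 hold because each payment is $\Gamma z_i$ with $\Gamma>0$.

Let $A^\pm$ be the set of buses where $\xi^\pm=1$. By (3), these sets are disjoint and exclude the PCC. Let $h$ minimize $\langle h,h\rangle$ among profiles equal to $1$ on $A^+$ and $0$ on $A^-$. The minimizer is unique, and truncation to $[0,1]$ does not increase the objective, so $0\le h\le1$. Put

$$\mu_b:=\sum_{e=\{b,k\}}\frac{h_b-h_k}{r_e}.$$

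Then $\mu\ge0$ on $A^+$, $\mu\le0$ on $A^-$, and $\mu=0$ at every other bus except the PCC.

If $h_i<1$, then member $i$ is not on $A^+$, so $p_i^+=0$. Lemma 1(b) then gives $[y_i]^+\le[z_i]^+$. Similarly, $h_i>0$ gives $[y_i]^-\le[z_i]^-$. Consequently,

$$[y_i]^+-[z_i]^+-h_i(y_i-z_i)=(1-h_i)\big([y_i]^+-[z_i]^+\big)+h_i\big([y_i]^--[z_i]^-\big)\le0.$$

Summing and using (1),

$$\sum_i\big([y_i]^+-[z_i]^+\big)\le\langle v[y]-v[z],h\rangle=\sum_{b\ne0}\mu_b\big(v_b[y]-v_b[z]\big).$$

On $A^+$ we have $v[y]\le\overline v+\delta=v[z]$. On $A^-$ we have $v[y]\ge\underline v-\delta=v[z]$. The last sum is therefore nonpositive. Exports are symmetric. ∎

### F. Proof of Theorem 4

The first inequality in (6) follows from (2). For the second, let

$$R^+=\sum_ip_i^+[z_i-\overline z_i]^+,\qquad R^-=\sum_ip_i^-[\underline z_i-z_i]^+.$$

The equilibrium conditions give

$$W(z)=\sum_iS_i+R^++R^-,\qquad S_i\ge0. \tag{7}$$

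*Step 1: an auxiliary function.* Define

$$g(\xi):=\begin{cases}0,&\xi\le0,\\ 2\alpha\sqrt\eta\,\xi,&0\le\xi\le\frac1{2\alpha},\\ \sqrt\eta\,e^{2\alpha\xi-1},&\xi\ge\frac1{2\alpha}.\end{cases}$$

Differentiation gives $(g')^2=\alpha\varphi'$ away from $0$. The difference $\varphi-g^2$ equals $0$ on the first piece and $\eta$ on the third. On the second it equals $\eta(2\tau-\tau^2)$, where $\tau=2\alpha\xi\in[0,1]$. Thus

$$g^2\le\varphi\le g^2+\eta. \tag{8}$$

By Cauchy–Schwarz, for all $a,b$,

$$(g(b)-g(a))^2\le\alpha\,(b-a)(\varphi(b)-\varphi(a)). \tag{9}$$

Let $G^\pm:=g(\xi^\pm)$. Both are profiles.

*Step 2: member optimality.* By (5), $u_i(y_i)\le S_i+p_i^+[y_i]^++p_i^-[y_i]^-$. Using (8) and $S_i\ge0$,

$$\big[u_i(y_i)-\eta|y_i|\big]^+\le S_i+(G_i^+)^2[y_i]^++(G_i^-)^2[y_i]^-. \tag{10}$$

By (7), symmetry and $\beta\ge1$, it remains to prove

$$\sum_i(G_i^+)^2[y_i]^+\le\beta R^+. \tag{11}$$

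*Step 3: a bound by the revenue.* Put $\theta=\alpha/\delta$ and $B=\sum_ip_i^+[z_i]^-\ge0$. Apply (9) on every line, and then (1) to $\xi^+=v[z-\overline z]/\delta$:

$$\langle G^+,G^+\rangle\le\alpha\langle\xi^+,\varphi(\xi^+)\rangle=\theta\sum_ip_i^+(z_i-\overline z_i)\le\theta(R^+-B). \tag{12}$$

The last step uses $z_i-\overline z_i\le[z_i-\overline z_i]^+-[z_i]^-$.

*Step 4: one-way schedules.* If $y\le0$, then (11) is trivial. If $y\ge0$, then $0\le v[y]\le1$. For every $\kappa>0$, Lemma 3 and (12) give

$$\sum_iy_i(G_i^+)^2\le(1+\kappa)\,\theta R^+.$$

Letting $\kappa\to0$ proves (11) with $\beta=\theta$.

*Step 5: curtailments.* If $G_i^+>0$, then $\xi_i^+>0$. By (3), $\xi_i^-<0$, so $p_i^-=0$. Lemma 1(b) gives $[y_i]^-\le[z_i]^-$. Together with (8), this yields $\sum_i(G_i^+)^2[y_i]^-\le B$.

Take $\kappa=1+1/\theta$, so that $1/\theta\le\kappa+v[y]\le2+1/\theta$. Lemma 3 and (12) give

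$$\frac1{2+1/\theta}\sum_i(G_i^+)^2[y_i]^+\le\langle G^+,G^+\rangle+\theta\sum_i(G_i^+)^2[y_i]^-\le\theta(R^+-B)+\theta B=\theta R^+.$$

This is (11) with $\beta=1+2\theta$. ∎

### G. Proof of Theorem 5

*The feeder.* For $n\ge3$, put $q=(M/\eta-1)^{1/(2n-2)}>1$, so that $q\to1$ as $n\to\infty$. Let $t_0=a_0=0$. For $1\le j\le n$, let

$$t_j=\sqrt\eta\,q^{j-1},\qquad a_j=\eta+t_j^2,\qquad s_j=\frac{a_j-a_{j-1}}{t_j-t_{j-1}}.$$

Then $a_n=M$, $s_1=2t_1$, and $s_j=t_j+t_{j-1}$ for $j\ge2$. In particular, $s_j$ is increasing. Let $\omega_k=1/t_k-1/t_{k+1}$ for $k<n$, and $\omega_n=1/t_n$. Then

$$\sum_{k\ge m}\omega_k=\frac1{t_m},\qquad\sum_{k\ge m}\omega_kt_k=1+(n-m)(1-1/q). \tag{13}$$

Since $\ln(t_n/t_1)=2\alpha-1$, the second sum tends to $2\alpha-\ln K$ when $n\to\infty$ and $t_m/t_1\to K$.

Attach $n$ laterals to the PCC. Lateral $k$ is a chain of buses $(k,1),\dots,(k,k)$. The line into $(k,j)$ has resistance $(t_j-t_{j-1})/\omega_k$. Bus $(k,j)$ hosts a *level-$j$ consumer* with $u(x)=a_jx$, OE $\{0\}$ and range $[0,\Lambda]$. Each part below modifies this feeder, and $\Lambda$ is then taken so large that no safe schedule reaches it.

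In an ordered schedule, a level-$j$ consumer therefore has $p^+\ge a_j$, with equality if it consumes. Its import stress $\xi_{k,j}$ is positive by Definition 2. In both parts, safety will give $\xi_{k,j}\le1$.

*A bound for ordered schedules.* Call a lateral *active* if one of its level consumers consumes. With $\xi_{k,0}:=0$, define

$$F_k:=\sum_{j=1}^ks_j(\xi_{k,j}-\xi_{k,j-1})=s_k\xi_{k,k}-\sum_{j=1}^{k-1}(s_{j+1}-s_j)\xi_{k,j}.$$

We claim that

$$\sum_{k\text{ active}}\omega_kF_k\le3-1/q. \tag{14}$$

The proof remains valid if some laterals other than the $n$th are deleted, first lines are changed, or members are added at first buses.

For $1\le j<n$, let $T_j$ be the least stress of a consumer of level above $j$, and put $T_n=1$. This sequence is nondecreasing and lies in $[0,1]$. By definition, $\xi_{k,j}\ge T_{j-1}$ for $j\ge2$.

On an active lateral $k$, the last level consumer that consumes has stress $\xi_{k,k}$ and rate at most $a_k$. Every consumer of level above $k$ has a strictly higher rate, and hence at least that stress. Thus $\xi_{k,k}\le T_k$, and

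$$F_k\le H_k:=s_kT_k-\sum_{j=2}^{k-1}(s_{j+1}-s_j)T_{j-1}.$$

Monotonicity of $T$ gives $H_k\ge0$ for all $1\le k\le n$, so we may sum over all $k$. Put $\gamma=1-q^{-2}$. For $2\le j\le n-1$,

$$\omega_js_j=\gamma=(s_{j+1}-s_j)\sum_{k>j}\omega_k.$$

Also $\omega_1s_1=2(1-1/q)$ and $\omega_ns_n=1+1/q$. The sum telescopes:

$$\sum_{k=1}^n\omega_kH_k=(1-1/q)^2\,T_1+\gamma\,T_{n-1}+(1+1/q)\,T_n\le3-1/q.$$

This proves (14).

*Part (a).* At each bus $(k,1)$, add a member with $u(x)=\varepsilon x$ whose range and OE both equal $[0,(1-\delta)\omega_k/t_1]$. Then $\overline v=1-\delta$ at every bus except the PCC. The OEs have margin $\delta$, and safety gives $\xi_{k,j}\le1$.

In an ordered schedule, the added members consume their full OEs. The flow to level consumers through the line into $(k,j)$ is therefore

$$f_{k,j}=\frac{\delta\,\omega_k(\xi_{k,j}-\xi_{k,j-1})}{t_j-t_{j-1}}.$$

Their welfare on lateral $k$ is $\sum_j(a_j-a_{j-1})f_{k,j}=\delta\omega_kF_k$, and it is zero if the lateral is inactive. By (14),

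$$W(z)\le\delta(3-1/q)+O(\varepsilon).$$

Let $y$ give $\omega_k/t_k$ to the level consumer at the end of each lateral $k$, and zero to everyone else. The end sags equal $1$, so $y$ is a safe curtailment. Moreover,

$$W(y)-\eta\|y\|_1=\sum_k\omega_kt_k.$$

Let $\varepsilon\to0$ and then $n\to\infty$. The ratio of this quantity to the bound on $W(z)$ tends to $2\alpha/(2\delta)=\alpha/\delta$.

*Part (b).* Start again from the original feeder, and keep only the laterals $k\ge m$. Choose $m=m(n)\ge2$ so that $t_m/t_1\to K:=\sqrt{6\alpha}$. This is possible because $1<K<e^{2\alpha-1}=t_n/t_1$ for $\alpha\ge1$.

Give the first line of each lateral resistance $1/\varepsilon$. At $(k,1)$, add a producer with OE $\{0\}$, surplus $u(x)=\eta|x|$ and range $[-Q_k,0]$, where $Q_k=2\omega_k/t_k$. Now $\delta=1$, and import stress equals sag.

In an ordered schedule, safety at $(k,1)$ limits total consumption on lateral $k$ to $Q_k+\varepsilon$. The producer contributes at most $\eta Q_k$ to welfare. On an active lateral, the consumers contribute at most

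$$a_1(Q_k+\varepsilon)+\omega_k\sum_{j=2}^ks_j(\xi_{k,j}-\xi_{k,j-1})\le2\eta(Q_k+\varepsilon)+\omega_kF_k.$$

By (13), $\sum_{k\ge m}Q_k\le2/t_m^2$. With (14), this gives

$$W(z)\le3-1/q+6\eta/t_m^2+O(\varepsilon).$$

Let $y$ have each producer export $Q_k$ and each end consumer take $Q_k-\varepsilon$, with all other members at zero. The sag is $-1$ at $(k,1)$ and rises along the lateral by less than $Q_kt_k/\omega_k=2$. So $y$ is a safe curtailment, and

$$W(y)-\eta\|y\|_1=2\sum_{k\ge m}\omega_kt_k-O(\varepsilon).$$

Let $\varepsilon\to0$ and then $n\to\infty$. The ratio of this quantity to the bound on $W(z)$ tends to

$$\frac{2(2\alpha-\ln K)}{2+6/K^2}=\frac{2\alpha-\frac12\ln(6\alpha)}{1+\frac1{2\alpha}}>2\alpha-1-\tfrac12\ln(6\alpha).\qquad∎$$
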